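# Hardest Negatives and Sharp Configurations: The Linear Programming Bound Holds on Average

Claude

*Autonomous unpublished manuscript*

## Abstract

Which embedding is best against the hardest negatives when there are far more classes than dimensions? Robinson et al. (2021) reduce this question to maximizing the *average* squared nearest-neighbor distance of points on a sphere, and identify that problem with the one of Tammes. The two problems differ in general, because an average can reward merging classes. We prove that they have exactly the same solutions for the parameters of every known sharp configuration in dimension at least three. These include the 240 roots of $E_8$, the 196560 minimal vectors of the Leech lattice, and an infinite family with about $d^{4/3}$ classes in dimension $d$. The main tool is a linear programming bound for spherical codes in which each point has its own exclusion radius.

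## 1 Introduction

Robinson et al. (2021) train contrastive representations with negatives drawn from a distribution $q_\beta^-$ that is tilted toward the anchor. As the hardness $\beta$ tends to infinity, each anchor is compared only with the nearest point of another class. They show that an optimal embedding then sends each class to one point of the sphere, and that these points maximize the average squared distance to the nearest neighbor. They interpret the result through the Tammes problem, which maximizes the *smallest* such distance.

The distinction matters for learning. A Tammes solution separates every pair of classes, whereas an average may be improved by giving up some classes to make room for others. For example, with thirteen classes in $\mathbb R^3$, an icosahedron with two classes on one vertex beats the Tammes value. Known theorems on spherical codes therefore do not identify the optimal embeddings, and we know of no published exact solution with more than $2d$ classes in dimension $d$.

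We ask whether the best spherical codes remain optimal when such sacrifices are allowed.

**Contributions.**

1. We prove a linear programming bound for the average nearest-neighbor distance (Theorem 3).
2. We determine the optimal embeddings for the parameters of all known sharp configurations with $d\ge3$ (Theorem 4). For instance, any 196560 unit vectors in $\mathbb R^{24}$ have mean squared nearest-neighbor distance at most $1$, with equality only for the Leech configuration.
3. We extend Levenshtein's cubic bound to averages in all large dimensions. We also show that the infinite family stays exactly optimal under substantial class imbalance.

### 1.1 Related Work

**Optimal representations.** R. Jiang et al. (2023) prove that the regular simplex is optimal at every hardness for $K\le d+1$ balanced classes. For cross-entropy with more classes, J. Jiang et al. (2023) relate the low-temperature limit to the Tammes problem, and Alcala et al. (2026) treat $d+2\le K\le2d$. Those limits are governed by the worst class, not the average class.

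**Spherical codes.** The linear programming method is due to Delsarte et al. (1977) and Kabatiansky & Levenshtein (1978). It shows that sharp configurations solve the Tammes problem (Levenshtein, 1979; 1992; Odlyzko & Sloane, 1979), and we use the polynomials from those proofs. Cohn & Kumar (2007) show that sharp configurations also minimize all completely monotonic pair energies. Neither property implies optimality on average: regular polygons have both and can fail it.

Kernels depending on the radii of the points appear in de Laat et al. (2014) and in work on average kissing numbers (Bockhaus & Glazyrin, 2026). Our treatment of isolated points builds on the principle that designs have no large empty caps (Fazekas & Levenshtein, 1995). For the icosahedron we use the classical Voronoi-cell method of Fejes Tóth (1964), and claim no new technique in that case.

## 2 Hard Negative Setup

There are $K$ disjoint classes with probabilities $\rho_i>0$, and an embedding $f$ takes values in the sphere of radius $1/t$ in $\mathbb R^d$. The pair $x,x^+$ consists of two independent draws from one random class. We write $x^-\nsim x$ if the classes of $x^-$ and $x$ differ. Robinson et al. consider
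$$\mathcal L_\infty(f,q)=\mathbb E\Big[\log\mathbb E_{x^-\sim q}\,e^{f(x)^\top f(x^-)}-f(x)^\top f(x^+)\Big],$$
with $q_\beta^-(x^-)\propto e^{\beta f(x)^\top f(x^-)}p(x^-)\mathbf 1\{x^-\nsim x\}$, where $p$ is the data distribution. The worst case over negatives is
$$\mathcal L^*_\infty(f)=\mathbb E\Big[\sup_{x^-\nsim x}f(x)^\top f(x^-)-f(x)^\top f(x^+)\Big].$$

For $v_1,\dots,v_K\in\mathbb S^{d-1}$, with repetitions allowed, put
$$u_{ij}=v_i^\top v_j,\qquad s_i=\max_{j\ne i}u_{ij},\qquad \bar s=\frac1K\sum_is_i .$$
The squared distance from $v_i$ to its nearest neighbor is $2-2s_i$. The packing problem of Robinson et al. is thus
$$A_\rho=\min_v\sum_i\rho_is_i. \tag{1}$$

**Proposition 1.** *We have $\min_f\mathcal L_\infty^*(f)=(A_\rho-1)/t^2$. Every minimizer equals $v_i/t$ almost surely on class $i$, for a solution $v$ of (1). Moreover, let $\beta_n\to\infty$, and let $f_n$ minimize $\mathcal L_\infty(\cdot,q^-_{\beta_n})$ to within $o(1)$. Then every weak limit point of the class-conditional laws of $tf_n$ is $(\delta_{v_i})_i$ for a solution $v$ of (1).*

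*Proof.* See Appendix A.1. The description of the minimizers is Theorem 4 of Robinson et al. ∎

Classes are balanced except in Section 5.2. We write $A_{\rm avg}(d,K)=\min_v\bar s$. The Tammes value is $A_{\max}(d,K)=\min_v\max_is_i$, and clearly $A_{\rm avg}\le A_{\max}$.

## 3 An Averaged Linear Programming Bound

Let $d\ge3$. The monic Gegenbauer polynomials are given by $C_0=1$, $C_1=u$ and
$$uC_\ell=C_{\ell+1}+\omega_\ell C_{\ell-1},\qquad \omega_\ell=\frac{\ell(\ell+d-3)}{(2\ell+d-2)(2\ell+d-4)}. \tag{2}$$
By the addition formula for spherical harmonics, there are maps $\phi_\ell$ into Euclidean spaces with $C_\ell(v^\top v')=\langle\phi_\ell(v),\phi_\ell(v')\rangle$ on $\mathbb S^{d-1}$. For any polynomial $W$ we write $W=\sum_\ell W_\ell C_\ell$.

Take a nonzero polynomial $W$ and a number $T$ such that
$$W\ge0\text{ on }[-1,1],\qquad W_\ell\ge0\ \ (\ell\ge0),\qquad \big((u-T)W\big)_\ell\ge0\ \ (\ell\ge1). \tag{3}$$
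Define
$$\kappa=\frac{KW_0}{W(1)},\quad \theta=\frac{(uW)_0}{W_0},\quad \alpha=\frac{\kappa\theta-1}{\kappa-1},\quad \gamma=T-\alpha,\quad \sigma=1-(\kappa-1)\gamma,\quad Y=T-\sigma .$$
We call $(W,T)$ a *certificate* for $(d,K)$ if also $\kappa>1$ and $Y>0$. Since $Y=\kappa(T-\theta)$ and $\alpha<\theta$, a certificate has $\gamma>0$.

The classical argument sums $(u_{ij}-\alpha)W(u_{ij})$ over all pairs and gives $\max_is_i\ge\alpha$. To bound $\bar s$ we use the stronger constraint $u_{ij}\le\min(s_i,s_j)$. Put $y_i=(T-s_i)_+$ and
$$m=\frac1K\sum_iy_i,\qquad V=\frac1{2K^2}\sum_{i,j}(y_i-y_j)^2,\qquad G=\frac1{2K^2}\sum_{i,j}|y_i-y_j|,$$
$$z_\ell=\sum_iy_i\phi_\ell(v_i),\qquad S=\frac1{W(1)}\sum_{\ell\ge1}W_\ell\|z_\ell\|^2\ \ge0 .$$

**Lemma 2.** *For every certificate and every configuration,*
$$(\kappa-1)\,m(m-\gamma)+\frac SK\ \le\ V-YG. \tag{4}$$

*Proof.* Consider
$$F_{ij}=y_iy_j\,W(u_{ij})+\min(y_i,y_j)\,(u_{ij}-T)\,W(u_{ij}).$$
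This equals $\min(y_i,y_j)\,W(u_{ij})\,[\max(y_i,y_j)+u_{ij}-T]$. If $i\ne j$ and $y_i,y_j>0$, the bracket is $u_{ij}-\min(s_i,s_j)\le0$. So all off-diagonal entries are nonpositive, and
$$\sum_{i,j}F_{ij}\le\sum_iF_{ii}=KW(1)\big[m^2+V+(1-T)m\big].$$

The matrix $\min(y_i,y_j)=\int_0^\infty\mathbf 1\{y_i>r\}\mathbf 1\{y_j>r\}\,dr$ is positive semidefinite, and its entries have mean $m-G$. Hence $\sum_{i,j}\min(y_i,y_j)C_\ell(u_{ij})\ge0$. Expanding both polynomials in $F$ and using (3),
$$\sum_{i,j}F_{ij}\ge K^2W_0\big[m^2-(T-\theta)(m-G)\big]+W(1)S .$$
Compare the two bounds and divide by $KW(1)$. The identities $\kappa(T-\theta)=Y$ and $Y+1-T=(\kappa-1)\gamma$ give (4). ∎

Unequal spacing gains the quadratic term $V$ but pays the first-order term $YG$. The gain can exceed the cost only if some $y_i$ exceeds $Y$. We call $v_i$ *isolated* if $y_i\ge Y$, that is, if $s_i\le\sigma$. An isolated point lies in a large cap containing no other point, and this forces $S$ to be large. Condition (b) below makes that quantitative.

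**Theorem 3.** *Let $(W,T)$ be a certificate for $(d,K)$. Suppose that either* (a) *$\sigma<-1$, or* (b) *there are nonzero polynomials $R,H$ and a number $\lambda\ge0$ such that, with $P=(u-\sigma)R$:*

1. *$R\ge0$ on $[-1,1]$, $P_0\ge0$, $H\le0$ on $[-1,\sigma]$, and $H_\ell\ge0$ for all $\ell\ge0$;*
2. *$(aP_\ell+bR_\ell)^2\le W_\ell H_\ell\,(a^2+\lambda b^2)$ for all $\ell\ge1$ and all real $a,b$;*
3. *for $0\le e\le1+\sigma$, the number $\Delta(e)=K\gamma(P_0+eR_0)-(Y+e)(1-\sigma+e)R(1)$ is positive and*
$$\Delta(e)^2>W(1)H(1)\,(1+\lambda e^2)\,e\,(e+Y). \tag{5}$$

*Then any $K$ points of $\mathbb S^{d-1}$ satisfy $\bar s\ge\alpha$, with equality only if $s_i=\alpha$ for every $i$.*

*Proof.* See Appendix A.2. ∎

## 4 Analysis of Optimal Embeddings

### 4.1 Sharp Configurations Are Optimal

A finite subset of the sphere is *sharp* if $r$ inner products occur between its distinct points and it is a spherical $(2r-1)$-design. Let $\alpha$ be the largest of these inner products. For $d\ge3$, the known parameter sets (Cohn & Kumar, 2007, Table 1) are:

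- the simplices, with $K\le d+1$ and $\alpha=-1/(K-1)$;
- the icosahedron, with $(d,K,\alpha)=(3,12,1/\sqrt5)$;
- those in Table 1.

| $d$ | $K$ | $\alpha$ | $W(u)$ | $\kappa$ | $T$ | $\sigma$ |
|---|---|---|---|---|---|---|
| $d$ | $2d$ | $0$ | $u+1$ | $d$ | $1$ | $2-d$ |
| 5 | 16 | 1/5 | $(u+\frac35)^2$ | 7/2 | 23/35 | −1/7 |
| 6 | 27 | 1/4 | $(u+\frac12)^2$ | 5 | 5/8 | −1/2 |
| 7 | 56 | 1/3 | $(u+1)(u+\frac13)^2$ | 11/2 | 3/5 | −1/5 |
| 8 | 240 | 1/2 | $(u+1)(u+\frac12)^2u^2$ | 17/3 | 13/20 | 3/10 |
| 21 | 162 | 1/7 | $(u+\frac27)^2$ | 38/3 | 239/644 | −153/92 |
| 22 | 100 | 1/11 | $(u+\frac4{11})^2$ | 86/9 | 249/704 | −719/576 |
| 22 | 275 | 1/6 | $(u+\frac14)^2$ | 19 | 3/8 | −11/4 |
| 22 | 891 | 1/4 | $(u+\frac12)^2(u+\frac18)^2$ | 31/3 | 41/104 | −9/26 |
| 23 | 552 | 1/5 | $(u+1)(u+\frac15)^2$ | 58/3 | 13/35 | −15/7 |
| 23 | 4600 | 1/3 | $(u+1)(u+\frac13)^2u^2$ | 35/2 | 17/39 | −9/13 |
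| 24 | 196560 | 1/2 | $(u+1)(u+\frac12)^2u^2(u^2-\frac1{16})^2$ | 49/3 | 29/52 | 3/26 |
| $k^3-k^2+k$ | $(k+1)(k^3+1)$ | $1/k^2$ | $(u+\frac1k)^2$ | $k^2+1$ | $\frac1{2k}+\frac{3k}{2(d+2)}$ | $2-k^2T$ |

Table 1: Sharp configurations and their certificates. The last row is the family of Cameron et al. (1978), with $k\ge3$ a prime power. Its member with $k=2$ is the row $(6,27)$.

**Theorem 4.** *For each parameter set $(d,K,\alpha)$ above, any $K$ points of $\mathbb S^{d-1}$ satisfy*
$$\frac1K\sum_{i=1}^K\min_{j\ne i}\|v_i-v_j\|^2\le2(1-\alpha),$$
*with equality if and only if they solve the Tammes problem. Consequently, for $K$ balanced classes, $\min_f\mathcal L^*_\infty(f)=(\alpha-1)/t^2$, and the class vectors of every minimizer form a Tammes solution.*

*Proof.* See Appendices B and C. ∎

**Interpretation:** For these parameters no class is sacrificed, and every class has the same margin $\sqrt{2(1-\alpha)}/t$. This is the constant $\xi$ in the generalization bound of Robinson et al. Outside the last row of Table 1, the Tammes solution is unique up to isometry (Cohn & Kumar, 2007, Appendix A). So the optimal embedding of 240 classes in $\mathbb R^8$ is the $E_8$ root system, and that of 196560 classes in $\mathbb R^{24}$ is the Leech configuration. By Proposition 1, optimal embeddings at finite hardness approach these as $\beta\to\infty$.

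### 4.2 Other Numbers of Classes

Theorem 3 does not require a sharp configuration to exist. The next result is Levenshtein's cubic bound with $\max_is_i$ replaced by $\bar s$.

**Corollary 5.** *Let $d>80$ and $K\ge2d$, and let $\alpha\in[0,d^{-1/2})$ satisfy*
$$K=\frac{d(1-\alpha)(2+(d+1)\alpha)}{1-d\alpha^2}.$$
*Then $A_{\rm avg}(d,K)\ge\alpha$.*

*Proof.* See Appendix A.3. ∎

## 5 A Closer Look at the Averaged Problem

### 5.1 Does It Always Agree with the Tammes Problem?

**Proposition 6.** *We have $A_{\rm avg}(d,K)<A_{\max}(d,K)$ for $(d,K)=(3,13)$, and for $d=2$ with any $K\ge7$.*

*Proof.* Musin & Tarasov (2012) prove that the largest possible minimal angle of 13 points on $\mathbb S^2$ is $57.13\ldots^\circ$. Hence $A_{\max}(3,13)>0.542$. An icosahedron with one doubled vertex has $\bar s=(11/\sqrt5+2)/13<0.533$.

On the circle, the Tammes solution is the regular $K$-gon, which has $\sum_i(1-s_i)<2\pi^2/K<3$. A square with $K-3$ classes on one vertex and one class on each other vertex has $\sum_i(1-s_i)=3$. ∎

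Regular polygons are sharp, so the restriction $d\ge3$ in Theorem 4 is necessary.

### 5.2 Must the Classes Be Balanced?

One might expect a more frequent class to receive more room. The first-order term in (4) prevents this over a whole range of priors.

**Proposition 7.** *Take a row of Table 1 with $\sigma<-1$, and put $\eta=1-2/(1-\sigma)$. If $K(\max_i\rho_i-\min_i\rho_i)<\eta$, then the solutions of (1) are exactly the Tammes solutions.*

*Proof.* See Appendix A.4. ∎

For the infinite family, $\eta>(k-3)/(k+1)$. The optimal embeddings are therefore the same for all priors with $|K\rho_i-1|\le\frac12-\frac2{k+1}$ for every $i$. For large $k$, class frequencies may differ by a factor close to three.

## 6 Conclusion

The hardest-negative loss leads to a packing problem of its own, which can favor merged classes over the Tammes value. For every known sharp configuration in dimension at least three, the two problems nevertheless have the same solutions. Our exact results concern $\beta=\infty$; for finite $\beta$ we prove only convergence. We leave open the 600-cell and the optimal codes certified by semidefinite programming (Cohn et al., 2024).

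## Appendix A: Proofs of the General Results

### A.1 Proof of Proposition 1

Let $\mu_i$ be the law of $tf(x)$ on class $i$, let $\bar\mu_i$ be its mean, and put $\nu_i=\sum_{j\ne i}\rho_j\mu_j$. Then $t^2\mathcal L_\infty(f,q_\beta^-)$ equals
$$E_\beta(\mu)=\sum_i\rho_i\left[t^2\!\int\log\frac{\int e^{(\beta+1)v^\top w/t^2}d\nu_i(w)}{\int e^{\beta v^\top w/t^2}d\nu_i(w)}\,d\mu_i(v)-\|\bar\mu_i\|^2\right].$$
This is weakly continuous in $\mu$. By convexity of log-moment generating functions, it increases with $\beta$ to
$$E_\infty(\mu)=\sum_i\rho_i\left[\int\max_{w\in\operatorname{supp}\nu_i}v^\top w\,d\mu_i(v)-\|\bar\mu_i\|^2\right]\le t^2\mathcal L_\infty^*(f).$$
The last inequality is an equality when $f$ is constant on classes.

Following the random-representative idea of Awasthi et al. (2022), draw $v_i\sim\mu_i$ independently. The maximum above, evaluated at $v_i$, is almost surely at least $s_i$. Hence $E_\infty(\mu)\ge A_\rho-1$. Equality forces $\|\bar\mu_i\|=1$ for all $i$, so the $\mu_i$ are point masses, and their locations solve (1). This proves the claims about $\mathcal L_\infty^*$.

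If $\mu$ is a limit point of the laws $\mu^n$ of $tf_n$, then for each fixed $\beta$,
$$E_\beta(\mu)\le\limsup_nE_{\beta_n}(\mu^n)\le A_\rho-1 .$$
Letting $\beta\to\infty$ puts $\mu$ in the equality case. ∎

### A.2 Proof of Theorem 3

Suppose $\bar s\le\alpha$. We must show that every $s_i$ equals $\alpha$. Note that $m\ge T-\bar s\ge\gamma$.

Let $I=\{i:s_i\le\sigma\}$. For $i\in I$ put $e_i=\sigma-s_i\in[0,1+\sigma]$, so that $y_i=Y+e_i$. For $i\notin I$ we have $y_i<Y$. Therefore
$$V-YG=\frac1{K^2}\sum_{(i,j):\,y_i>y_j}(y_i-y_j)(y_i-y_j-Y)\le\frac1K\sum_{i\in I}e_i(e_i+Y). \tag{6}$$

If $I$ is empty, every term of the middle sum is negative, while the left side of (4) is nonnegative. So that sum has no terms, and all $y_i$ are equal. Then (4) gives $m=\gamma$, whence $s_i=\alpha$ for all $i$. This settles case (a), where $I$ is always empty.

In case (b), suppose that $I$ is nonempty. For $i\in I$, the polynomial $P+e_iR=(u-s_i)R$ is nonpositive at $u_{ij}$ for all $j\ne i$. Hence
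$$Km(P_0+e_iR_0)+\sum_{\ell\ge1}(P_\ell+e_iR_\ell)\langle\phi_\ell(v_i),z_\ell\rangle=\sum_jy_j\,(P+e_iR)(u_{ij})\le y_i(1-s_i)R(1).$$
Since $m\ge\gamma$ and $P_0+e_iR_0\ge0$, this gives
$$\Delta(e_i)\le-\sum_{\ell\ge1}(P_\ell+e_iR_\ell)\langle\phi_\ell(v_i),z_\ell\rangle. \tag{7}$$
Put
$$h_i=\frac{\Delta(e_i)}{1+\lambda e_i^2},\quad X=\sum_{i\in I}h_i\Delta(e_i)>0,\quad a_\ell=\sum_{i\in I}h_i\phi_\ell(v_i),\quad b_\ell=\sum_{i\in I}h_ie_i\phi_\ell(v_i).$$
Multiply (7) by $h_i$ and sum over $I$. Condition 2, applied to each coordinate, and Cauchy–Schwarz give
$$X^2\le\Big(\sum_{\ell\ge1}\|P_\ell a_\ell+R_\ell b_\ell\|\,\|z_\ell\|\Big)^2\le W(1)S\sum_{\ell\ge0}H_\ell\big(\|a_\ell\|^2+\lambda\|b_\ell\|^2\big).$$
The last sum equals $\sum_{i,j\in I}h_ih_j(1+\lambda e_ie_j)H(u_{ij})$. Its off-diagonal terms are nonpositive because $u_{ij}\le\sigma$, so it is at most $H(1)X$. By (5),
$$S\ge\frac X{W(1)H(1)}>\sum_{i\in I}e_i(e_i+Y).$$
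This contradicts (4) and (6). So $I$ is empty, and the previous argument applies. ∎

### A.3 Proof of Corollary 5

For $b>0$ we have $W=(u+b)^2=C_2+2bC_1+(b^2+1/d)$. By (2), the conditions (3) hold for
$$T=\frac b2+\frac3{2b(d+2)},\qquad\text{provided }(d+2)b^2\ge1. \tag{8}$$
Indeed, the coefficients of $(u-T)W$ in degrees $1,2,3$ are $0$, $2b-T$ and $1$.

Take $b=(1+\alpha)/(1+d\alpha)\in(d^{-1/2},1]$ and $x=db^2>1$. The hypothesis reads $K=d(1+b)(1-\alpha)/(b-\alpha)$. Substitution shows that the number $\alpha$ of Section 3 is the given one, and that
$$\kappa-1=\frac{(x+1-2b)(x-b)}{b(1+b)(x-1)}>0,\qquad 1-\sigma=\frac{x+1-2b}{2(1+b)(x-1)}\left[x+1+b-\frac{3b(1+2b)}{x+2b^2}\right].$$

If $b\le1/4$, the bracket is at least $x+1/8$, and
$$1-\sigma\ge\frac{(x+1/2)(x+1/8)}{(5/2)(x-1)}>2 .$$
The last step holds because $x^2-\frac{35}8x+\frac{81}{16}$ has no real root.

If $b\ge1/4$, then $3b(1+2b)<80b^2<x$, so the bracket exceeds $x$. Hence $1-\sigma\ge db^2/(2+2b)\ge d/40>2$.

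In both cases $\sigma<-1$ and $Y>0$, so Theorem 3(a) applies. ∎

### A.4 Proof of Proposition 7

Since $0\le y_i\le1+T$, we have $V\le(1+T)G$. Thus (4) gives
$$(\kappa-1)m(\gamma-m)\ge(-1-\sigma)G .$$
It follows that $m\le\gamma$, and then that $\gamma-m\ge\eta G$. Put $\eta'=K(\max_i\rho_i-\min_i\rho_i)$. Then
$$\sum_i\rho_iy_i-m=\frac1{2K}\sum_{i,j}(\rho_i-\rho_j)(y_i-y_j)\le\eta'G .$$
Therefore
$$\sum_i\rho_is_i\ge\alpha+(\gamma-m)-\eta'G\ge\alpha+(\eta-\eta')G .$$
The value $\alpha$ requires $G=0$ and $m=\gamma$, that is, $s_i=\alpha$ for all $i$. Tammes solutions attain it. ∎

## Appendix B: Proof of Theorem 4, Except for the Icosahedron

It suffices to show that $\bar s\le\alpha$ forces $s_i=\alpha$ for all $i$, since the sharp configuration has $\max_is_i=\alpha$. For simplices,
$$\bar s\ge\frac1{K(K-1)}\sum_{i\ne j}u_{ij}\ge-\frac1{K-1},$$
and equality forces $s_i=u_{ij}=s_j$ for all $i\ne j$. For Table 1 we verify the hypotheses of Theorem 3. Coefficient lists start at degree $0$.

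### B.1 The Certificates

In the first row, $(u-1)(u+1)=C_2+1/d-1$, so (3) holds. The rows with $W=(u+b)^2$ are instances of (8). In the remaining rows, by (2), the last condition in (3) says that
$$T\le T_\ell:=\frac{W_{\ell-1}+\omega_{\ell+1}W_{\ell+1}}{W_\ell}\qquad(1\le\ell\le\deg W).$$
In each case $T_1=T$, and the other ratios are larger:

| $(d,K)$ | coefficients $W_\ell$ | $\min_{\ell\ge2}T_\ell$ |
|---|---|---|
| (7, 56) | $\frac{22}{63},\frac{10}9,\frac53,1$ | $>0.80$ |
| (8, 240) | $\frac{17}{160},\frac12,\frac54,\frac{55}{28},2,1$ | $>0.71$ |
| (22, 891) | $\frac{93}{2816},\frac{15}{64},\frac{621}{832},\frac54,1$ | $>0.49$ |
| (23, 552) | $\frac{58}{575},\frac{14}{25},\frac75,1$ | $>0.47$ |
| (23, 4600) | $\frac{14}{1035},\frac{26}{225},\frac{13}{27},\frac{293}{261},\frac53,1$ | $>0.47$ |
| (24, 196560) | $\frac{35}{106496},\frac{15}{3584},\frac{195}{7168},\frac{2015}{17408},\frac{789}{2176},\frac{3705}{4352},\frac{14}9,\frac{315}{152},2,1$ | $>0.57$ |

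The values of $\kappa,\alpha,\sigma$ in Table 1 follow from the definitions and $\theta=W_1/(dW_0)$. All rows have $\kappa>1$ and $T>\sigma$. In the last row of Table 1, $k^3>d+2$ gives $\sigma<(1-k)/2\le-1$.

Theorem 3(a) settles every row with $\sigma<-1$. We verify condition (b) for the others.

### B.2 The Rows with $-1\le\sigma<0$

Take $R=1$, $H=u/W_1$ and $\lambda=0$. Conditions 1 and 2 are immediate. For the octahedron only $e=0$ occurs, and $\Delta(0)=2$. In the other cases, $e\le1+\sigma$ gives
$$\Delta(e)=K\gamma(e-\sigma)-(Y+e)(1-\sigma+e)\ge\Delta(0)+(K\gamma-Y-2)e .$$

| $(d,K)$ | lower bound on $\Delta(e)$ | $W(1)H(1)$ | $Y$ |
|---|---|---|---|
| (5, 16) | $0.13+4.5e$ | 32/15 | 4/5 |
| (6, 27) | $3+7e$ | 9/4 | 9/8 |
| (7, 56) | $2+12e$ | 16/5 | 4/5 |
| (22, 891) | $43+125e$ | 243/20 | 77/104 |
| (23, 4600) | $324+468e$ | 400/13 | 44/39 |

In the last four cases, (5) holds coefficient by coefficient. In the first, the difference of its two sides is at least $0.0169-0.54e+18e^2$, which has no real root.

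### B.3 The Leech Configuration

Here $\sigma=3/26$, $Y=23/52$ and $K\gamma=11340$. Take $R=(u+\frac14)^2$, $H=50P$ and $\lambda=25$. The coefficients are
$$R:\ \tfrac5{48},\ \tfrac12,\ 1;\qquad P:\ \tfrac{11}{1248},\ \tfrac{25}{208},\ \tfrac5{13},\ 1,$$
so condition 1 holds.

When $\lambda>0$, Cauchy–Schwarz reduces condition 2 to
$$P_\ell^2+R_\ell^2/\lambda\le W_\ell H_\ell. \tag{9}$$
For $\ell=1,2,3$, the left sides are at most $0.0245,\ 0.19,\ 1$. The right sides exceed $0.025,\ 0.52,\ 5$.

Finally, $\Delta(e)\ge95+1181e$ on $[0,29/26]$, while the right side of (5) is at most $9000\,e(e+\frac12)$. This gives condition 3.

### B.4 The $E_8$ Configuration

Here $\sigma=0.3$, $Y=0.35$ and $K\gamma=36$. Take $\lambda=5/2$ and
$$R=(1-u^2)\big(u+\tfrac13\big)^2,\qquad H=(u-0.3)\big[u^2(u+0.3)^2+0.38u^2+0.08u+0.012\big].$$
The bracket is positive because $0.08^2<4\cdot0.38\cdot0.012$. The exact coefficients are:

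| $\ell$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| $R_\ell$ | 133/720 | 7/15 | 7/18 | −2/3 | −1 | 0 |
| $P_\ell$ | 7/2400 | 203/1800 | 13/60 | 118/315 | −11/30 | −1 |
| $H_\ell$ | 1/40000 | 1/5 | 89/1000 | 703/700 | 3/10 | 1 |

So condition 1 holds. For $\ell=1,\dots,5$, the left sides of (9) are at most $0.0999,\ 0.108,\ 0.32,\ 0.54,\ 1$. The right sides are at least $0.1,\ 0.111,\ 1.9,\ 0.6,\ 1$.

We have $\Delta(e)=0.105+6.65e$ and $W(1)H(1)=6.8103$. The difference of the two sides of (5) is therefore at least
$$0.011+e\,\big(-1+37.4e-5.96e^2-17.03e^3\big).$$
On $[0,0.1]$ this is at least $0.011-e+36e^2>0$. On $[0.1,1.3]$ the cubic in parentheses is concave, and its endpoint values exceed $2.6$ and $0.13$. So condition 3 holds. ∎

## Appendix C: The Icosahedron

Take twelve points on $\mathbb S^2$. Put $D_i=1-s_i$ and $D_*=1-1/\sqrt5$, and suppose $\sum_iD_i\ge12D_*$. We show that every $D_i$ equals $D_*$.

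**Cell areas.** The Voronoi cell of $v_i$ contains the cap about $v_i$ of radius $r_i$, where $\cos^2r_i=1-D_i/2$. This remains true if other points are deleted. For $0<D_i<2$, a convex spherical $k$-gon ($k\ge2$) containing this cap has area at least $a_k(D_i)$, where
$$a_k(D)=2\pi-2k\arcsin\sqrt z,\qquad z=(1-D/2)\sin^2(\pi/k).$$

Indeed, the area is $2\pi$ minus the perimeter of the polar polygon, which lies in a cap of radius $\pi/2-r_i$. Enlarge the polar polygon until it is inscribed in that cap. Its sides then have lengths $2\arcsin(\cos r_i\sin\varphi_j)$ with $\sum_j\varphi_j=\pi$. This expression is concave in $\varphi_j\in[0,\pi]$, so Jensen's inequality gives the bound.

Differentiating,
$$a_k'(D)=\frac{k\sin^2(\pi/k)}{2\sqrt{z(1-z)}} .$$
Hence $a_k'\ge2$ for $k=2,3,4$, and $a_k$ is strictly convex for $k\ge5$.

**A linear lower bound.** We have $a_5(D_*)=\pi/3$ and $\zeta:=a_5'(D_*)=1.99469\ldots$. Define
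$$g_k(D)=\frac\pi3+\zeta(D-D_*)-\frac{k-5}{25}=\zeta D-0.05544\ldots-\frac{k-5}{25},$$
and let $D_0=0.04784\ldots$ be the zero of $g_6$. We claim that $a_k\ge g_k$ on $[D_0,2)$, with equality only for $k=5$ and $D=D_*$.

- For $k=2,3,4$ we have $a_k'>\zeta$. The values $a_k(D_0)$ exceed $0.6,\ 0.121,\ 0.09$, whereas $g_k(D_0)=0.16,\ 0.12,\ 0.08$.
- For $k=5$, the line $g_5$ is the tangent at $D_*$.
- For $k=6,7,8$, the minimum of $a_k(D)-\zeta D$ occurs where $2\sqrt{z(1-z)}=k\sin^2(\pi/k)/\zeta$. These minima exceed $-0.094,\ -0.117,\ -0.132$. The constants $g_k(D)-\zeta D$ are below $-0.095,\ -0.135,\ -0.175$.
- For $k\ge9$, the value $a_k(D)$ is at least the cap area $2\pi(1-\sqrt{1-D/2})$. So $a_k(D)-\zeta D\ge-(2\zeta-\pi)^2/(2\zeta)>-0.181$, whereas $g_k(D)-\zeta D<-0.215$.

**Summation.** Delete the points with $D_i<D_0$; these have $g_6(D_i)<0$. The remaining $n$ points are distinct, and $n\ge3$ because $4+10D_0<12D_*$. Their Voronoi cells are convex polygons with $k_i\ge2$ sides. The adjacency graph of the cells is simple and planar, so $\sum_ik_i\le6n-12$. Therefore
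$$4\pi\ge\sum_{\text{kept}}g_{k_i}(D_i)\ge\sum_{\text{kept}}g_6(D_i)+\frac{12}{25}\ge\sum_{i=1}^{12}g_6(D_i)+\frac{12}{25}=4\pi+\zeta\sum_{i=1}^{12}(D_i-D_*).$$
By assumption, equality holds throughout. So no point was deleted, and $D_i=D_*$ for every $i$. This completes the proof of Theorem 4. ∎
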